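# The Greedier Bandit Algorithm Wins under Data Sharing: What Do A/B Experiments Measure?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two bandit algorithms compared in an A/B experiment are often trained on one pool of data. Li, Wang and Wang (2025) showed that such an experiment wrongly favors the greedy algorithm over partners that sample the best arm often enough, and correctly ranks certain over-exploring UCB and ε-greedy algorithms. We prove a comparison theorem that needs no parametric form, regret guarantee or exploration condition. If one algorithm is greedier than the other, in a stochastic order on decision rules, then in expectation it wins by the largest margin that their disagreements allow, up to an additive constant. The constant does not depend on the horizon and is of optimal order. For arbitrary pairs, the experiment measures the difference in empirical exploration costs, up to a square-root error. We also find the sharp constant in the condition for bounded greedy regret, and the threshold between correct and incorrect rankings for UCB, Gaussian Thompson sampling and ε-greedy. In particular, sublinear regret of both algorithms does not ensure a correct ranking. The bias persists under every adaptive assignment whose probabilities stay away from zero and one.

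## 1 Introduction

A platform choosing between two recommendation algorithms wants to know which would do better if it served everyone. The difference between these two deployments is the global treatment effect (GTE). An A/B experiment splits the users between the algorithms and reports the difference-in-means (DM) estimator. When both algorithms learn from the pooled logs, each benefits from the other's discoveries, and the estimator acquires what is called symbiosis bias [5].

Li, Wang and Wang [16] asked when this bias changes the *sign* of the estimate in a multi-armed bandit. Write $\Delta_2$ for the gap between the two best arms. Their Theorem 3 shows that the greedy algorithm has bounded regret under sharing if its partner pulls the best arm more than $4\Delta_2^{-2}\log T$ times, except with probability $O(T^{-2})$. This reverses the sign against ε-greedy and UCB (their Theorems 1 and 2). Their Theorem 4 shows that the sign is preserved between ε-greedy or UCB algorithms that explore at different polynomial rates. From these cases they draw an informal principle: the sign survives when the worse algorithm explores too much, and flips when it explores too little.

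Their proofs bound the two regrets separately, so the regrets must have different orders under sharing. This leaves out, for example, two copies of UCB with different constants. Greedy is also their only example of exploring too little. We therefore ask:

> *Which property of two general bandit algorithms decides the winner of an A/B experiment with shared data?*

### 1.1 Overview of results

Call one algorithm *greedier* than another if, at every history, the empirical mean of the arm it selects is stochastically larger. Our main result, Theorem 1, determines the expected DM estimate for every such pair, instance and horizon, up to an additive constant. The greedier algorithm never loses by more than a constant, and it wins whenever the expected disagreement between the two is unbounded. This proves the principle of [16] for all ordered pairs with unbounded disagreement.

Theorem 2 treats pairs that need not be ordered. It supplies a measure of exploration for general algorithms, as requested in [16, Section 6].

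Theorem 3 strengthens the results of [16] on the greedy algorithm. Greedy defeats every partner whose regret under sharing is sublinear on all instances. In the condition for bounded regret, we replace $4\Delta_2^{-2}$ by the sharp constant, which is at least eight times smaller, and we allow any summable failure probability.

Theorem 4 gives the leading constant of the expected estimate for UCB, Gaussian Thompson sampling and ε-greedy, and locates the exploration level at which the ranking becomes wrong. It shows that sign preservation does not extend to all sublinear-regret algorithms, a question raised in [16]. Theorem 5 covers ramp-up and adaptive experiments, and proves one formalization of the impossibility conjecture in [16].

### 1.2 Related work

#### 1.2.1 Causal inference

**Shared training data.** Guo et al. [11] explain that an exploring treatment pays for information that the control receives free. Designs and training methods that reduce this interference appear in [5, 11, 20]. The closest work to ours is [16], whose model we adopt.

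**Experiments that compare bandit algorithms.** Meng, Chen and Gao [18] and Wen [21] reuse feedback across algorithms to make comparisons cheaper. Their designs do not require the algorithms to act on one common history.

#### 1.2.2 Bandit problems

**Free riding.** Free riding on exploration was studied by Bolton and Harris [4]. Celis and Salehi [7] and Jung, Kannan and Lutz [13] obtain bounded regret for an observer, under assumptions on the observed learner. Salomon, Audibert and El Alaoui [19] remark in passing that an observer could beat a set of policies by pooling their data and playing greedily. Mansour, Slivkins and Wu [17] show that mixing in Bayesian greedy choices helps a firm compete for users. Our comparison holds on each fixed instance, and neither algorithm has to be greedy or to learn.

**Insufficient exploration.** The failure of greedy play is analyzed in [3]. Polynomial regret of under-exploring UCB is studied in [19] and by Fan and Glynn [9], who also prove strong laws for individual runs [10]. Guo et al. [12] identify the noise variance as the critical exploration level for UCB and Thompson sampling. Our Proposition 2 is a bounded-reward counterpart of these results. We prove it as an input to Theorem 4 and do not claim the phenomenon as new.

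## 2 Problem formulation

### 2.1 Stochastic multi-armed bandit

An instance consists of $K\ge2$ distributions $D_k$ on $[0,1]$ with a unique best arm. In the analysis we label the means $\mu_1>\mu_2\ge\dots\ge\mu_K$. Put $\Delta_k=\mu_1-\mu_k$ and $\bar\Delta=K^{-1}\sum_k\Delta_k$. Let $\delta_k$ be the distance from $\mu_k$ to the nearest *different* mean, and let $\delta=\min_k\delta_k$.

A history $H$ lists the rewards observed from each arm. It has size $|H|$, counts $N_k$ and empirical means $\hat\mu_k$. We set $\hat\mu_k=2$ when $N_k=0$, so unsampled arms rank first. An algorithm is any measurable map from histories to distributions over arms. When $\mathcal A$ runs individually and receives rewards $Y_t$, its regret is $R_T(\mathcal A)=T\mu_1-\sum_{t\le T}Y_t$.

### 2.2 Data sharing

In round $t$ of a joint run, $\mathcal A_1$ and $\mathcal A_2$ see the same history $H_t$. They independently draw arms $I_{1,t}\sim\pi_{1,t}$ and $I_{2,t}\sim\pi_{2,t}$ and receive independent rewards $Y_{1,t}$ and $Y_{2,t}$. Both rewards enter $H_{t+1}$. The quantities $N_{k,t}$ and $\hat\mu_{k,t}$ always refer to the pooled history $H_t$. The regret of $\mathcal A_i$ under sharing is $T\mu_1-\sum_{t\le T}Y_{i,t}$.

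### 2.3 Comparing two algorithms

The target and its DM estimator are
$$
\mathrm{GTE}=\mathbb E R_{2T}(\mathcal A_1)-\mathbb E R_{2T}(\mathcal A_2),\qquad
\widehat{\mathrm{GTE}}=\sum_{t\le T}(Y_{2,t}-Y_{1,t}).
$$
Negative values favor $\mathcal A_1$. The sign is *preserved* if $\mathbb E\,\widehat{\mathrm{GTE}}$ and $\mathrm{GTE}$ have the same sign for all large $T$. It is *violated* if they have opposite signs for all large $T$. Asymptotic notation treats the instance and the algorithms as fixed.

## 3 Sign violation and sign preservation for general algorithms

### 3.1 Preliminaries on ordering algorithms

The following algorithms pull an unsampled arm whenever one exists. Otherwise, with $n=|H|$, they act as follows.

1. The **greedy** algorithm maximizes $\hat\mu_k$.
2. The **ε-greedy** algorithm pulls a uniformly random arm with probability $\epsilon(n)$. Otherwise it is greedy, with one fixed tie-breaking rule.
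3. An **index algorithm** maximizes $\theta_k=\hat\mu_k+\xi_k/\sqrt{N_k}$. **UCB** with exploration function $f$ uses $\xi_k=\sqrt{f(n)}$. **Gaussian Thompson sampling** (TS) with parameter $\rho>0$ uses fresh independent $\xi_k\sim\mathcal N(0,\rho/2)$, and we assign it the function $f(n)=\rho\log n$.

The families in [16], which extend those of [2], have $\epsilon(n)=\min\{1,Cn^{\alpha-1}\}$ and $f(n)=2(n^\alpha-1)/\alpha$, read as $2\log n$ at $\alpha=0$.

**Definition.** $\mathcal A_1$ is *greedier* than $\mathcal A_2$, written $\mathcal A_1\preceq\mathcal A_2$, if for every fixed history $H$ and every $x$,
$$
\mathbb P\big(\hat\mu_{\mathcal A_1(H)}>x\big)\ge \mathbb P\big(\hat\mu_{\mathcal A_2(H)}>x\big).
$$

This property involves only the decision rules, and common ways of tuning exploration respect it.

**Proposition 1.** *We have $\mathcal A_1\preceq\mathcal A_2$ in each of the following cases.*

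*(a) $\mathcal A_1$ is greedy and $\mathcal A_2$ is arbitrary.*

*(b) Both are ε-greedy and $\epsilon_1\le\epsilon_2$.*

*(c) Both pull unsampled arms first, and then $\mathcal A_i$ maximizes $\hat\mu_k+\lambda_i(H)b_k$. Here $0\le\lambda_1(H)<\lambda_2(H)$, and $b$ is a random vector whose law is any function of $H$, the same for both algorithms.*

Appendix A.2 contains the proof. Part (c) includes pairs of UCB algorithms, pairs of TS algorithms, and Boltzmann exploration at two temperatures (take $b$ to be Gumbel).

### 3.2 A general comparison theorem

Let $F_{i,t}(x)=\sum_{k:\mu_k>x}\pi_{i,t}(k)$. Define the *disagreement* of the joint run by
$$
V_T=\mathbb E\sum_{t\le T}w_t,\qquad w_t=\int_0^1|F_{1,t}(x)-F_{2,t}(x)|\,dx .
$$
For deterministic algorithms, $w_t=|\mu_{I_{1,t}}-\mu_{I_{2,t}}|$. Thus $V_T$ is the margin that an algorithm would earn by being right in every disagreement.

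**Theorem 1.** *Let $\mathcal A_1\preceq\mathcal A_2$ and $B=K+5\sum_k1/\delta_k$. For every instance and every $T$,*
$$
-V_T\;\le\;\mathbb E\,\widehat{\mathrm{GTE}}\;\le\;\min\{B,\;-V_T+2B\}.
$$
*The order of $B$ is optimal. There is a universal $c_0>0$ such that, on every Bernoulli instance with distinct means in $[1/4,3/4]$, some pair $\mathcal A_1\preceq\mathcal A_2$ has $\mathbb E\,\widehat{\mathrm{GTE}}\ge c_0B$ for all large $T$.*

The proof is in Appendix A.3. If $V_T\to\infty$, the experiment eventually favors the greedier algorithm in expectation. The sign is then preserved exactly when the greedier algorithm is the better one individually, and violated exactly when it is the worse one. The second statement shows that the condition $V_T\to\infty$ cannot be dropped.

The idea is to compare the algorithms within each round. The greedier one can lose a round only if one of the two pulled arms has an inaccurate empirical mean. Both arms then receive a sample, so each inaccurate estimate is charged at most once. The best arm may be neglected for a very long time, but that loss is common to both algorithms and cancels.

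For arbitrary pairs, define the *empirical exploration cost*
$$
\Xi_i=\mathbb E\sum_{t\le T}\Big(\max_k\hat\mu_{k,t}-\hat\mu_{I_{i,t},t}\Big).
$$
The sum inside the expectation can be read from the logs. Let $d_t=\frac12\|\pi_{1,t}-\pi_{2,t}\|_1$ and $M_T=\mathbb E\sum_{t\le T}d_t$.

**Theorem 2.** *For any two algorithms, every instance and every $T$,*
$$
\big|\mathbb E\,\widehat{\mathrm{GTE}}-(\Xi_1-\Xi_2)\big|\le 2K+\sqrt{8KM_T}.
$$
*If the means are distinct, the right side is $O\big(1+\sqrt{\Xi_1+\Xi_2}\big)$.*

Appendix A.4 gives the proof. With distinct means, $\mathcal A_1$ therefore wins whenever $\Xi_2\to\infty$ and $\limsup\Xi_1/\Xi_2<1$.

### 3.3 Sign violation

In Sections 3.3 and 3.4 we assume that, for $X\sim D_1$,
$$
\mathbb P(X<\mu_2)>0. \tag{1}
$$
This holds for all Bernoulli instances with means in $(0,1)$, and it makes the individual regret of greedy linear (Lemma 2). Define
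$$
\Lambda(x)=\sup_{\lambda\ge0}\big\{-\lambda x-\log\mathbb Ee^{-\lambda X}\big\},\qquad \Lambda^*=\Lambda(\mu_2)\ge2\Delta_2^2,
$$
$$
C^*=\frac{K}{1-e^{-\Lambda^*}},\qquad \rho^*=\sup_{x<\mu_2}\frac{(\mu_2-x)^2}{\Lambda(x)} .
$$
Let $\kappa_k$ be the infimum of $\mathrm{KL}(D_k,D')$ over distributions $D'$ on $[0,1]$ with mean above $\mu_1$.

**Theorem 3.** *Let $\mathcal A_1$ be greedy and let $\mathcal A_2$ be any algorithm. All regrets below are expected regrets under sharing.*

*(a) The regret of greedy is at most that of $\mathcal A_2$ plus $B$.*

*(b) If $\mathcal A_2$ has regret $o(T)$ on every instance, then $\mathbb E\,\widehat{\mathrm{GTE}}\to-\infty$. If it has regret $O(T^a)$ on every instance, where $0<a<1$, then*
$$
\limsup_{T\to\infty}\frac{\mathbb E\,\widehat{\mathrm{GTE}}}{\log T}\le-(1-a)\sum_{k\ge2}\frac{\Delta_k}{\kappa_k}.
$$

*(c) Greedy has regret $O(1)$ if $\sum_t\mathbb P(N_{1,t}\le c\log t)<\infty$ for some $c>1/\Lambda^*$. For each $0<c<1/\Lambda^*$, some partner surely pulls every arm more than $c\log t$ times before each large $t$, and yet the regret of greedy grows polynomially.*

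*(d) Suppose $\mathcal A_2$ is ε-greedy with $n\epsilon(n)\to C$. The regret of greedy is $O(1)$ if $C>2C^*$, and $T^{1-C/(2C^*)+o(1)}$ if $C<2C^*$.*

We prove this in Appendix A.5. Part (a) and the first claim of (c) do not use (1). Hence (c) contains Theorem 3 of [16], because $4/\Delta_2^2\ge8/\Lambda^*$. Part (b) gives a sign violation for every partner that has sublinear regret both individually and under sharing.

Part (d) is the sharp form of Theorem 1 of [16]. For Bernoulli means $0.8$ and $0.2$, that theorem requires $C$ to be about $178$ or more, whereas $2C^*\approx7.08$.

### 3.4 Sign preservation and its threshold

We now restrict to the following algorithms.

- **ε-greedy** with $n\epsilon(n)\to C\in(0,\infty]$. Put $\ell=C/C^*$ and $g(T)=\bar\Delta\sum_{K\le n<T}\epsilon(n)$.
- **Index algorithms** with $f$ nondecreasing, $f(n+1)-f(n)\to0$ and $f(n)/\log n\to\rho\in(0,\infty]$. Put $\ell=\rho/\rho^*$ and $g(T)=f(T)\sum_{k\ge2}1/\Delta_k$.

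These include the two families of [16], except UCB with $\alpha=1$.

**Proposition 2.** *For each of these algorithms run individually,*
$$
\mathbb ER_T=\begin{cases}(1+o(1))\,g(T)&\text{if }\ell>1,\\ T^{1-\ell+o(1)}&\text{if }\ell\le1.\end{cases}
$$

**Theorem 4.** *If $\mathcal A_1,\mathcal A_2$ are index algorithms, not necessarily of the same type, with $\limsup f_1/f_2<1$, then*
$$
\mathbb E\,\widehat{\mathrm{GTE}}=-(1+o(1))\,f_2(2T)\sum_{k\ge2}\frac1{\Delta_k}. \tag{2}
$$
*If they are ε-greedy algorithms with $\limsup\epsilon_1/\epsilon_2<1$, then*
$$
\mathbb E\,\widehat{\mathrm{GTE}}=-(1+o(1))\,\bar\Delta\sum_{K<t\le T}\big(\epsilon_2(2t-2)-\epsilon_1(2t-2)\big). \tag{3}
$$
*In both cases:*

- *If $\ell_1>1$, the sign is preserved.*
- *If $\ell_1<1$ and $g_2(T)=T^{\alpha+o(1)}$, the sign is violated when $\alpha<1-\ell_1$ and preserved when $\alpha>1-\ell_1$.*

Both results are proved in Appendix A.6. When both algorithms explore logarithmically, the sign changes exactly at $\ell_1=1$. For example, UCB with $f=\rho\log n$ and $0<\rho<\rho^*$ has sublinear but polynomial regret. It still defeats standard UCB, whose regret is logarithmic.

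Comparing orders of growth cannot give Theorem 4. For two ε-greedy algorithms with $\ell_1<\ell_2<1$, Lemma 2 and (3) show that both regrets under sharing are $T^{1-(\ell_1+\ell_2)/2+o(1)}$, while their difference is of order $\log T$.

## 4 Ramp-up and adaptive experiments

Now let users arrive one at a time, with the history still shared. User $t$ goes to $\mathcal A_2$ (written $W_t=1$) with probability $p_t$, which may depend on the entire past. The design has *overlap* $p>0$ if always $p\le p_t\le1-p$. Consider the inverse probability weighted estimator
$$
\widehat{\mathrm{GTE}}_{\rm IPW}=\sum_{t\le2T}Y_t\Big(\frac{W_t}{p_t}-\frac{1-W_t}{1-p_t}\Big).
$$

Call two algorithms *distinguishable* if there is a measurable set of history sequences that, from every finite starting history, has probability zero when $\mathcal A_1$ runs individually and probability one when $\mathcal A_2$ does. This condition does not involve the joint run.

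**Theorem 5.** *Let $\mathcal A_1\preceq\mathcal A_2$. Every design with overlap $p$ satisfies $\mathbb E\,\widehat{\mathrm{GTE}}_{\rm IPW}\le B/p$. If in addition the means are distinct, the algorithms are distinguishable, and the assignment rule does not depend on $T$, then $\mathbb E\,\widehat{\mathrm{GTE}}_{\rm IPW}\to-\infty$.*

The proof is in Appendix A.7. Greedy almost surely abandons some arm, since otherwise all empirical means would converge and it would settle on arm 1. It is thus distinguishable from any algorithm that keeps sampling all arms from every start, such as standard UCB.

Under (1) and with distinct means, this single pair has its sign violated by every horizon-independent design with overlap. This proves, for such designs and this estimator, the conjecture of [16] that no procedure preserves the sign for all algorithms. Some restriction is necessary: giving all users to one algorithm by a single fair coin yields an unbiased, though very noisy, estimator.

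## 5 Discussion

With shared data, an experiment charges each algorithm for its own exploration and spreads the benefit over both. Tuning an exploration parameter by the expected outcome of such experiments therefore keeps lowering it, even after it passes the critical level.

**Limitations.** Like the theorems of [16], ours concern expectations. A logarithmic margin can be hidden by reward noise in one run, and $B$ can matter at short horizons. A pair of one ε-greedy and one UCB algorithm need not be ordered. For such pairs we offer only Theorem 2, and do not sharpen the rates of [16]. Theorem 4 leaves its boundary cases undecided. Theorem 5 does not address the ramp-up diagnostic of [16], which uses a different statistic.

**Open problems.** It would be useful to extend Theorem 1 to contextual bandits and to data that are pooled only periodically. We also do not know the best order of $B$ when $\mathcal A_1$ is exactly greedy.

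## Appendix A. Proofs

### A.1 Preliminaries

**Notation.** Each arm has an i.i.d. tape $X_{k,1},X_{k,2},\dots$, read in order as it is pulled. Let $\bar X_{k,s}$ be the mean of the first $s$ entries, with $\bar X_{k,0}=2$. Put $q_t(k)=\max_i\pi_{i,t}(k)$ and
$$
r_t=\sum_k(\pi_{2,t}(k)-\pi_{1,t}(k))\mu_k=\int_0^1(F_{2,t}-F_{1,t})\,dx .
$$
Then $\mathbb E\,\widehat{\mathrm{GTE}}=\mathbb E\sum_{t\le T}r_t$.

**Standard facts** (see [8, 15]).

- **(F1)** By Hoeffding's inequality, $\sum_{s\ge1}\mathbb P(\bar X_{k,s}-\mu_k\ge x)\le1/(2x^2)$ for $x>0$. The same holds for the lower tail.
- **(F2)** The function $\Lambda$ is nonincreasing and right-continuous, and $\Lambda(x)\ge2(\mu_1-x)^2$ for $x\le\mu_1$. For $s\ge1$, $\mathbb P(\bar X_{1,s}\le x)\le e^{-s\Lambda(x)}$. If $\mathbb P(X<x)>0$, then $\Lambda$ is finite and continuous at $x$, and Cramér's theorem gives $\mathbb P(\bar X_{1,s}\le x)=e^{-s(\Lambda(x)+o(1))}$.
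- **(F3)** For $x<\mu_k$, the event $\{\bar X_{k,s}\ge x\text{ for all }s\ge1\}$ has positive probability, since the associated random walk has positive drift.
- **(F4)** For laws $P,P'$ and an event $E$, the Bretagnolle–Huber inequality states that $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$.

The next counting device is used for a single algorithm in [16], following [22]. We apply it to the pulls of both.

**Lemma 1.** *For every arm $k$ and measurable $\phi\ge0$,*
$$
\mathbb E\sum_tq_t(k)\phi(\hat\mu_{k,t})\le\mathbb E\sum_t\mathbf 1\{k\text{ is pulled in round }t\}\,\phi(\hat\mu_{k,t})\le\sum_{s\ge0}\mathbb E\phi(\bar X_{k,s}).
$$

*Proof.* Given the past, arm $k$ is pulled with probability at least $q_t(k)$. The rounds in which it is pulled have distinct values of $N_{k,t}$. ∎

Let $Z_\eta$ count all rounds in which some pulled arm has $|\hat\mu_{k,t}-\mu_k|\ge\eta$. By Lemma 1 and (F1), in joint and individual runs alike,
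$$
\mathbb EZ_\eta\le K(1+\eta^{-2}). \tag{4}
$$

### A.2 Proof of Proposition 1

Part (a) is immediate. In (b), lowering $\epsilon$ moves probability to an empirical maximizer.

For (c), both algorithms choose empirical mean $2$ if some arm is unsampled. Otherwise give them the same $b$, and let $i,j$ be the arms chosen by $\mathcal A_1,\mathcal A_2$. Then
$$
\lambda_1(b_j-b_i)\le\hat\mu_i-\hat\mu_j\le\lambda_2(b_j-b_i).
$$
Since $\lambda_1<\lambda_2$, we get $b_j\ge b_i$, and hence $\hat\mu_i\ge\hat\mu_j$. ∎

### A.3 Proof of Theorem 1

Let $v_t=\int_0^1(F_{2,t}-F_{1,t})_+\,dx$. Then $r_t=-w_t+2v_t$ and $r_t\le v_t$. It suffices to show that $\mathbb E\sum_tv_t\le B$.

**Bounding one interval.** The integrand vanishes outside $[\mu_K,\mu_1)$. Let $a<b$ be consecutive distinct means, with midpoint $m$, and let $x\in[a,b)$. Dropping the index $t$,
$$
\begin{aligned}
F_2(x)&\le\pi_2\{k:\hat\mu_k>m\}+\pi_2\{k:\hat\mu_k\le m<\mu_k\}\\
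&\le\pi_1\{k:\hat\mu_k>m\}+\pi_2\{k:\hat\mu_k\le m<\mu_k\}\\
&\le F_1(x)+\pi_1\{k:\mu_k<m<\hat\mu_k\}+\pi_2\{k:\hat\mu_k\le m<\mu_k\}.
\end{aligned}
$$
The second line uses $\mathcal A_1\preceq\mathcal A_2$. Each arm can appear in only one of the last two sets, and only through a one-sided error of at least $|\mu_k-m|$. Lemma 1 and (F1) give
$$
\mathbb E\sum_t(F_{2,t}(x)-F_{1,t}(x))_+\le\sum_k\Big(1+\frac1{2(\mu_k-m)^2}\Big).
$$

**Summing over intervals.** Integrate over $x$. The constant terms contribute at most $K$. Fix $k$, and let $0=u_0<u_1<\cdots$ be the distances from $\mu_k$ to the distinct means on one side of it. Using $(u_j+u_{j+1})^2\ge4u_ju_{j+1}$, that side contributes
$$
\sum_{j\ge0}\frac{2(u_{j+1}-u_j)}{(u_j+u_{j+1})^2}\le\frac2{u_1}+\frac12\sum_{j\ge1}\Big(\frac1{u_j}-\frac1{u_{j+1}}\Big)\le\frac5{2\delta_k}.
$$
Adding both sides and all arms gives $B$.

**Optimality.** Put $h_j=\mu_j-\mu_{j+1}$. Let $J$ be the odd or the even elements of $\{1,\dots,K-1\}$, whichever has the larger sum of $1/h_j$. Then
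$$
B\le6\sum_k1/\delta_k\le24\sum_{j\in J}1/h_j .
$$
Let $n_j=\lfloor h_j^{-2}\rfloor\ge4$. At any history, take the least $j\in J$ with $N_{j+1}<n_j$. If there is none, both algorithms pull arm 1. Otherwise:

- If $N_j=N_{j+1}$ and $\hat\mu_{j+1}\ge\hat\mu_j$, then $\mathcal A_1$ pulls $j+1$ and $\mathcal A_2$ pulls $j$. Call this a split.
- If $N_j=N_{j+1}$ and $\hat\mu_{j+1}<\hat\mu_j$, both pull $j$.
- If $N_j\ne N_{j+1}$, both pull $j+1$.

Clearly $\mathcal A_1\preceq\mathcal A_2$. A split has $r_t=h_j$, and all other rounds have $r_t=0$.

Let $S_n=\sum_{s\le n}(X_{j+1,s}-X_{j,s})$. The common count of the two arms advances by one or two. So for $n\le n_j-2$, a split occurs at count $n$ or $n+1$ whenever $S_n\ge0$ and $X_{j+1,n+1}=1$.

Swapping the two tapes negates $S_n$. The divergence between the original and swapped laws of the first $n$ pairs is at most $2nh_j^2/(3/16)<11$. By (F4), $\mathbb P(S_n\ge0)\ge e^{-11}/4$.

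There are at least $h_j^{-2}/4$ even values of $n$ in $[0,n_j-2]$, and $\mathbb P(X_{j+1,n+1}=1)\ge1/4$. For large $T$, the pair $(j,j+1)$ thus contributes at least $e^{-11}/(64h_j)$. Summing over $J$ completes the proof. ∎

### A.4 Proof of Theorem 2

The difference to be bounded equals
$$
\mathbb E\sum_{t\le T}\sum_k(\pi_{2,t}(k)-\pi_{1,t}(k))(\mu_k-\hat\mu_{k,t}).
$$
For any $\eta>0$, its absolute value is at most
$$
2\eta M_T+\sum_k\mathbb E\sum_tq_t(k)\big(|\hat\mu_{k,t}-\mu_k|-\eta\big)_+
\le2\eta M_T+K\Big(2+\int_\eta^\infty\frac{dx}{x^2}\Big),
$$
by Lemma 1 and (F1). Minimizing over $\eta$ proves the first claim.

Now let the means be distinct. Given the past, $I_{1,t}\ne I_{2,t}$ with probability at least $d_t$. In such a round, unless it is counted by $Z_{\delta/4}$, the two empirical means differ by more than $\delta/2$. One algorithm then pays an exploration cost above $\delta/2$. Hence $M_T\le\mathbb EZ_{\delta/4}+2(\Xi_1+\Xi_2)/\delta$, and (4) finishes the proof. ∎

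### A.5 Proof of Theorem 3

Fix $y\in(\mu_2,\mu_1)$. A greedy pull of a suboptimal arm with $\hat\mu_{1,t}>y$ is counted by $Z_{y-\mu_2}$. Thus the expected number $U_T$ of suboptimal greedy pulls in any run satisfies
$$
U_T\le2\,\mathbb EZ_{y-\mu_2}+2\sum_{t\le T}\mathbb P(\hat\mu_{1,t}\le y). \tag{5}
$$

**Lemma 2.** *Assume (1). Consider an individual or joint run in which all arms are sampled by round $K$, and each later pull is either greedy or forced. Suppose the forced pulls and their arms are decided independently across rounds and independently of the tapes. Let $Q_t$ count the forced pulls of arm 1 in rounds $K+1,\dots,t-1$.*

*Suppose $\mathbb Ee^{-zQ_t}=t^{-\psi(z)+o(1)}$ for all $z>0$, with $\psi$ continuous. We allow $\psi\equiv\infty$, meaning decay faster than every power.*

- *If $\psi(\Lambda^*)>1$, then $U_T=O(1)$.*
- *If $\psi(\Lambda^*)\le1$ and round $t$ contains a greedy pull with probability tending to one, then $U_T=T^{1-\psi(\Lambda^*)+o(1)}$.*
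- *If there are no forced pulls, then $U_T=\Theta(T)$.*

*Proof.* **Upper bounds.** Since $N_{1,t}\ge Q_t$, independence and (F2) give
$$
\mathbb P(\hat\mu_{1,t}\le y)\le\mathbb E\sum_{s\ge Q_t}e^{-s\Lambda(y)}=t^{-\psi(\Lambda(y))+o(1)}.
$$
Substitute this in (5) and take $y$ close to $\mu_2$.

**Lower bounds.** Choose $x<x'<\mu_2$ with $\mathbb P(X<x)>0$, and let $z>\Lambda(x)$. If $m$ numbers have nonpositive sum, the cyclic shift starting after a maximal partial sum has all partial sums nonpositive. Together with (F2), this gives $c_1>0$ such that, for all $m\ge1$,
$$
\mathbb P(\bar X_{1,s}\le x\text{ for all }1\le s\le m)\ge\frac1m\mathbb P(\bar X_{1,m}\le x)\ge c_1e^{-zm}.
$$

Consider the event that $\bar X_{1,s}\le x$ for $1\le s\le2K+Q_t$ and $\bar X_{2,s}\ge x'$ for all $s\ge1$. By (F3), its probability is at least $c_2\mathbb Ee^{-zQ_t}$ for some $c_2>0$.

Arm 1 has at most $2K$ pulls in the first $K$ rounds. By induction, on this event no greedy pull in rounds $K+1,\dots,t$ selects arm 1. Whether round $t$ has a greedy pull is independent of the event. Sum over $t$, and let $x\uparrow\mu_2$ and $z\downarrow\Lambda^*$. If $Q_t\equiv0$, the probability is bounded below by $c_2$, which gives linear growth. ∎

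**Part (a).** Combine Proposition 1(a) with Theorem 1.

**Part (b).** We use the change of measure of [14, 6, 19]. By (a), the total regret of the joint run has the assumed order on every instance. In particular, arm 1 is pulled infinitely often almost surely.

Fix $k\ge2$ and $D'$ with mean above $\mu_1$ and $\kappa=\mathrm{KL}(D_k,D')<\infty$. Such a $D'$ exists because (1) forces $\mu_1<1$, so we may mix $D_k$ with a point mass at 1. Let $\mathbb P'$ be the law with $D_k$ replaced by $D'$. Let $L_n$ be the log-likelihood ratio of $D_k$ to $D'$ on the first $n$ entries of tape $k$.

The event $\{N_{k,T+1}\le n\}$ does not depend on later entries of that tape. Therefore
$$
\mathbb P(N_{k,T+1}\le n)\le e^z\,\mathbb P'(N_{k,T+1}\le n)+\mathbb P(L_n>z). \tag{6}
$$
Arm $k$ is best under $\mathbb P'$. For $n\le T$, Markov's inequality bounds $\mathbb P'(N_{k,T+1}\le n)$ by $o(1)$ under the first hypothesis, and by $O(T^{a-1})$ under the second.

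Fix $n$ in (6), let $T\to\infty$, and then let $z\to\infty$. This shows that every arm is pulled infinitely often almost surely. So the number $\tau$ of rounds in which arm 1 is not the unique empirical maximizer is almost surely finite. In all other rounds greedy pulls arm 1, and $w_t$ is the conditional mean of $\Delta_{I_{2,t}}$. Hence
$$
V_T\ge\mathbb E\Big(\sum_k\Delta_kN_{k,T+1}-2\tau\Big)_+ . \tag{7}
$$
The right side diverges, and Theorem 1 gives the first claim.

For the second, take a small $\eta>0$, $n=\lfloor(1-a-2\eta)\kappa^{-1}\log T\rfloor$ and $z=(1-a-\eta)\log T$. Both terms in (6) tend to zero, the last by the law of large numbers. Insert these lower bounds on the counts in (7), let $\eta\downarrow0$, and optimize $D'$ for each $k$. This yields $\liminf V_T/\log T\ge(1-a)\sum_{k\ge2}\Delta_k/\kappa_k$, and Theorem 1 applies again.

**Part (c).** By right-continuity, choose $y\in(\mu_2,\mu_1)$ with $c\Lambda(y)>1$. Then
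$$
\mathbb P(\hat\mu_{1,t}\le y)\le\mathbb P(N_{1,t}\le c\log t)+\sum_{s>c\log t}e^{-s\Lambda(y)}.
$$
This is summable in $t$, so (5) is bounded.

For sharpness, take $c<c'<1/\Lambda^*$. Let the partner be greedy except on a deterministic schedule that forces $(c'+o(1))\log t$ pulls of each arm before round $t$. Lemma 2 with $\psi(z)=c'z$ gives $U_T=T^{1-c'\Lambda^*+o(1)}$. Its lower bound applies to the pulls of $\mathcal A_1$ alone, since $\mathcal A_1$ is greedy in every round.

**Part (d).** Here
$$
\mathbb Ee^{-zQ_t}=\prod_{K<u<t}\Big(1-\frac{\epsilon(2u-2)}K(1-e^{-z})\Big).
$$
So $\psi(z)=C(1-e^{-z})/(2K)$ and $\psi(\Lambda^*)=C/(2C^*)$. Apply Lemma 2 as in (c). ∎

### A.6 Proofs of Proposition 2 and Theorem 4

#### A.6.1 The ε-greedy algorithms

In an individual run, forced pulls cost $g(T)+O(1)$ in expectation. Lemma 2 applies with $\psi(z)=C(1-e^{-z})/K$, so $\psi(\Lambda^*)=\ell$. Also $g(T)\to\infty$, and $g(T)=O(\log T)$ when $\ell\le1$. This proves Proposition 2 for ε-greedy.

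In the joint run, let $k_t$ be the greedy arm. For $t>K$,
$$
r_t=\big(\epsilon_2(2t-2)-\epsilon_1(2t-2)\big)(\Delta_{k_t}-\bar\Delta).
$$
By the second Borel–Cantelli lemma, all arms are pulled infinitely often, so $\mathbb E\Delta_{k_t}\to0$. The first factor is eventually positive and has a divergent sum. This proves (3).

#### A.6.2 Almost sure behavior of index algorithms

Let $\mathcal A_2$ have exploration function $f$. It runs either individually or jointly with an index algorithm $\mathcal A_1$ satisfying $\limsup f_1/f<1$. Write $\varphi_t=f(|H_t|)$, so $\varphi_t\to\infty$ and $\varphi_t=o(t)$.

For each algorithm and each $\eta>0$,
$$
\sum_{t>K}\mathbb P\big(\max_k\xi_{k,t}^2>(1+\eta)f_i(|H_t|)\big)<\infty. \tag{8}
$$
This is trivial for UCB and follows from the Gaussian tail bound for TS. Let $Z'$ count the rounds in which $t\le K$ or some $\xi_{k,t}^2>2\varphi_t$. By (8), $\mathbb EZ'<\infty$.

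**Lemma 3.** *Almost surely, $N_{k,t}/\varphi_t\to\Delta_k^{-2}$ for every $k\ge2$. In a joint run, $\mathcal A_1$ almost surely pulls only arm 1 from some round on.*

*Proof.* All statements below hold almost surely. By (8), $\limsup_t\xi_{k,t}^2/\varphi_t$ is at most 1 for $\mathcal A_2$ and below 1 for $\mathcal A_1$.

If $\mathcal A_2$ is TS, we need one more property. Fix $k$ and $\eta\in(0,1)$. Call a round $u\in[t/2,t)$ *favorable* if $\xi_{k,u}\ge\sqrt{(1-\eta)\varphi_t}$ and $\xi_{j,u}\le0$ for all $j\ne k$. The number of favorable rounds is binomial with mean $t^{\eta+o(1)}$. By the Chernoff bound and Borel–Cantelli, it exceeds $(\log t)^2$ for all large $t$.

**Step 1: all arms are pulled infinitely often.** Suppose $N_{k,t}$ stays bounded. If $\mathcal A_2$ is UCB, the index of $k$ is of order $\sqrt{\varphi_t}$, while an arm that $\mathcal A_2$ pulls infinitely often has index $o(\sqrt{\varphi_t})$. This is impossible. If $\mathcal A_2$ is TS, it pulls $k$ in every late favorable round, which is again impossible. Hence $\hat\mu_{k,t}\to\mu_k$ for all $k$.

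**Step 2: upper bound.** Each algorithm has $\liminf\theta_{1,t}\ge\mu_1$. For UCB this is clear. A TS algorithm pulls arm 1 in every late round with $\xi_1>0>\max_{j\ge2}\xi_j$. These rounds have density $2^{-K}$, so $N_{1,t}$ grows linearly and $\theta_{1,t}\to\mu_1$.

A late pull of $k\ge2$ therefore requires $N_{k,t}\le(1+o(1))\varphi_t/\Delta_k^2$. Since $\varphi_t$ is nondecreasing and unbounded, $\limsup N_{k,t}/\varphi_t\le\Delta_k^{-2}$. It follows that $N_{1,t}\sim|H_t|$, and that $\theta_{1,t}\to\mu_1$ for both algorithms.

**Step 3: lower bound.** If $\mathcal A_2$ is UCB, let $u\le t$ be the last round in which it pulls arm 1. Step 2 gives $t-u=O(\varphi_t)$. The increments of $f$ vanish, so $\varphi_u\sim\varphi_t$. In round $u$,
$$
\hat\mu_{k,u}+\sqrt{\varphi_u/N_{k,u}}\le\theta_{1,u}=\mu_1+o(1).
$$
Thus $N_{k,t}\ge(1-o(1))\varphi_t/\Delta_k^2$.

If $\mathcal A_2$ is TS, suppose $N_{k,t}\le(1-\eta)\varphi_t/(\Delta_k+\eta)^2$ for a large $t$. In each favorable round, $\theta_k\ge\hat\mu_k+\Delta_k+\eta$, which exceeds all other indices. Then $N_{k,t}\ge(\log t)^2$, a contradiction. Let $\eta\downarrow0$ along a sequence.

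**Step 4: the first algorithm.** For $\mathcal A_1$ and $k\ge2$, we now have $\limsup\theta_{k,t}<\mu_k+\Delta_k=\lim\theta_{1,t}$. ∎

#### A.6.3 Proof of (2)

Let $\Gamma_T=\sum_{t\le T}(\mu_{I_{1,t}}-\mu_{I_{2,t}})$, so that $\mathbb E\,\widehat{\mathrm{GTE}}=-\mathbb E\Gamma_T$. By Lemma 3, $\Gamma_T/f_2(2T)\to\sum_{k\ge2}1/\Delta_k$ almost surely. It remains to dominate this ratio.

Take a round counted by neither $Z_{\delta/4}$ nor $Z'$, in which the pulled arms $i,j$ satisfy $\mu_i>\mu_j$. Then $\hat\mu_i-\hat\mu_j>\delta/2$, yet the algorithm that pulled $j$ had $\theta_j\ge\theta_i$. Hence
$$
\min(N_{i,t},N_{j,t})<32f_2(2T)/\delta^2.
$$
Both counts are positive and both increase in this round. So there are at most $32Kf_2(2T)/\delta^2$ such rounds, and
$$
|\Gamma_T|\le Z_{\delta/4}+Z'+32Kf_2(2T)/\delta^2 .
$$
Dominated convergence gives (2).

#### A.6.4 Proposition 2 for index algorithms

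Let $G_T(y)$ count the rounds $K<t\le T$ with $\max_k\theta_{k,t}\le y$. Take $y=\mu_2+2\eta<\mu_1$. A suboptimal pull not counted by $Z_\eta$, $Z'$ or $G_T(y)$ has $\sqrt{2f(T)/N_{k,t}}>\eta$. Therefore
$$
\sum_{k\ge2}N_{k,T+1}\le Z_\eta+Z'+G_T(y)+2Kf(T)/\eta^2. \tag{9}
$$

Put $\rho_y=\sup_{x<y}(y-x)^2/\Lambda(x)$. Monotonicity of $\Lambda$ gives
$$
\sqrt{\rho^*}\le\sqrt{\rho_y}\le\sqrt{\rho^*}+(y-\mu_2)/\sqrt{\Lambda(y)},
$$
so $\rho_y\to\rho^*$ as $y\downarrow\mu_2$. We claim that
$$
\mathbb EG_T(y)=O(T^{1-\beta})\qquad\text{for all }\beta\in(0,1]\text{ with }\beta<\rho/\rho_y. \tag{10}
$$

**Proof of (10) for UCB.** By (F2) and the definition of $\rho_y$,
$$
\mathbb P(\theta_{1,t}\le y)\le\sum_{s\ge1}e^{-s\Lambda(y-\sqrt{\varphi_t/s})}\le\sum_{s\ge1}\min\{e^{-\varphi_t/\rho_y},e^{-s\Lambda(y)}\}=O(\varphi_te^{-\varphi_t/\rho_y}).
$$
Summing over $t$ gives (10).

**Proof of (10) for TS.** We use the waiting-time argument of [1]. Condition on the tapes and fix an arm $j$. Consider the rounds with $N_{j,t}=s$ in which all other indices are at most $y$.

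In each such round, $\theta_{j,t}>y$ with probability $1-\Phi(z_s)$, where $\Phi$ is the standard normal distribution function and $z_s=(y-\bar X_{j,s})\sqrt{2s/\rho}$. When this happens, $j$ is pulled and its count increases. Since $G_T(y)$ counts the preceding failures, for every $y$ we have
$$
\mathbb E[G_T(y)\mid\text{tapes}]\le\sum_{s\ge1}\min\Big\{T,\frac{\Phi(z_s)}{1-\Phi(z_s)}\Big\}. \tag{11}
$$
The ratio $\Phi(z)/(1-\Phi(z))$ is at most $e^{-z^2/2}$ for $z\le0$, and is $O((1+z_+)e^{z_+^2/2})$ for all $z$.

Take $j=1$ and $y'\in(y,\mu_1)$. If $\bar X_{1,s}>y'$, the summand is at most $e^{-s(y'-y)^2/\rho}$, which is summable.

Otherwise put $L=s\Lambda(\bar X_{1,s})$. Then $L\ge s\Lambda(y')$ and $(z_s)_+^2/2\le L\rho_y/\rho$. With $\gamma=\beta\rho_y/\rho<1$, the inequality $\min\{T,a\}\le T^{1-\beta}a^\beta$ bounds the summand by $O(T^{1-\beta}\sqrt s\,e^{\gamma L})$.

The set $\{x:s\Lambda(x)\ge u\}$ is a left half-line, so (F2) gives $\mathbb P(L\ge u)\le e^{-u}$ for $u>0$. Hence
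$$
\mathbb E\big[e^{\gamma L}\mathbf 1\{L\ge s\Lambda(y')\}\big]\le\frac{e^{-(1-\gamma)s\Lambda(y')}}{1-\gamma}.
$$
Summing over $s$ proves (10).

**Consequences of (10).** If $\ell>1$, choose $y$ with $\rho_y<\rho$ and take $\beta=1$. Then $G_\infty(y)$ is integrable. By (9), Lemma 3 and dominated convergence, $\mathbb ER_T\sim g(T)$.

If $\ell\le1$, then $f(T)=O(\log T)$. Letting $y\downarrow\mu_2$ and $\beta\uparrow\ell$ in (9) and (10) gives $\mathbb ER_T\le T^{1-\ell+o(1)}$.

**Lower bound for $\ell\le1$.** Choose $x<\mu_2$ with $\mathbb P(X<x)>0$. Choose $\eta>0$ with $b=\mu_2-x-3\eta>0$. Set $y=\mu_2-2\eta$ and $m=\lceil(1+\eta)f(T)/b^2\rceil$. By (F2) and (F3), the event
$$
E=\{\bar X_{1,m}\le x\}\cap\{\bar X_{2,s}\ge\mu_2-\eta\text{ for all }s\ge1\}
$$
has probability $T^{-(1+\eta)\rho\Lambda(x)/b^2+o(1)}$.

Given $E$, with probability tending to one,
$$
\max_{K<t\le T}\xi_{1,t}^2\le(1+\eta)f(T)\qquad\text{and}\qquad G_T(y)\le\eta m .
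$$
For UCB both statements are certain, since $\theta_{2,t}>y$ on $E$. For TS the first follows from a union bound. The second follows from Markov's inequality and (11) with $j=2$, whose right side is at most $\sum_se^{-s\eta^2/\rho}$ on $E$.

On these events, whenever $m\le N_{1,t}\le(1+\eta)m$ we have $\hat\mu_{1,t}\le x+\eta$, and so $\theta_{1,t}\le x+\eta+b=y$. Any pull of arm 1 at such a count is counted by $G_T(y)$. There are more than $\eta m$ such counts, so $N_{1,T+1}\le(1+\eta)m=O(\log T)$. Hence
$$
\mathbb ER_T\ge T^{1-(1+\eta)\rho\Lambda(x)/b^2+o(1)}.
$$

Let $\eta\downarrow0$ and optimize over $x$. The restriction $\mathbb P(X<x)>0$ does not change the supremum defining $\rho^*$, because $\Lambda$ is nonincreasing and is infinite below the support of $D_1$. This gives $T^{1-\ell+o(1)}$ and completes Proposition 2.

#### A.6.5 The signs in Theorem 4

By (2) and (3), the expected estimate is eventually negative. We read the sign of the GTE from Proposition 2.

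If $\ell_1>1$, then $\ell_2>1$ and $\limsup g_1/g_2<1$. So the GTE is eventually negative.

If $\ell_1<1$, then $\ell_2>\ell_1$, and $\mathcal A_1$ has regret exponent $1-\ell_1$. When $\ell_2\le1$, we have $\alpha=0$, and $\mathcal A_2$ has the smaller exponent $1-\ell_2$. When $\ell_2>1$, its exponent is $\alpha$. Comparing exponents finishes the proof. ∎

### A.7 Proof of Theorem 5

Define $\pi_{i,t}$, $r_t$, $w_t$, $v_t$ and $d_t$ as before, from the history seen by user $t$. The $t$-th term of the estimator has conditional mean $r_t$.

Arm $k$ is now pulled with conditional probability at least $p\,q_t(k)$. So Lemma 1 holds with an extra factor $1/p$, and Appendix A.3 gives $\mathbb E\sum_tv_t\le B/p$. Consequently,
$$
\mathbb E\,\widehat{\mathrm{GTE}}_{\rm IPW}\le\min\Big\{\frac Bp,\;-\mathbb E\sum_{t\le2T}w_t+\frac{2B}p\Big\}.
$$

If the means are distinct, the jumps of $F_{1,t}-F_{2,t}$ have total size $2d_t$ and lie at least $\delta$ apart. Hence $w_t\ge\delta d_t$. It remains to show that $\sum_t\mathbb Ed_t=\infty$.

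Fix $t_0$ and condition on the past at that time. The experiment draws its arm from $(1-p_t)\pi_{1,t}+p_t\pi_{2,t}$. This law is at total variation distance $p_td_t$ from $\pi_{1,t}$ and $(1-p_t)d_t$ from $\pi_{2,t}$.

For each $i$, couple the continuation of the experiment with an individual run of $\mathcal A_i$ from $H_{t_0}$. Use a maximal coupling of the arms, and equal rewards, until the two runs first differ. If $E$ is the event that the continuation lies in the distinguishing set, the two couplings give
$$
\mathbb P(E)\le\mathbb E\sum_{t\ge t_0}p_td_t,\qquad\mathbb P(E^c)\le\mathbb E\sum_{t\ge t_0}(1-p_t)d_t .
$$
Adding them shows that $\sum_{t\ge t_0}\mathbb Ed_t\ge1$ for every $t_0$. The series therefore diverges. ∎
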